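\documentclass[10pt]{article}
\usepackage[preprint]{tmlr}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vx}{{\bm{x}}}
\newcommand{\vy}{{\bm{y}}}
\newcommand{\vz}{{\bm{z}}}
\newcommand{\vu}{{\bm{u}}}
\newcommand{\vv}{{\bm{v}}}
\newcommand{\vc}{{\bm{c}}}
\newcommand{\ve}{{\bm{e}}}
\newcommand{\vp}{{\bm{p}}}
\newcommand{\vone}{{\bm{1}}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\TV}{TV}

\title{Norm-uniform interpolation costs $\log n$:\\ A nearly tight bound across all $\ell_p$ norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

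\begin{document}
\maketitle

\begin{abstract}
Softmax has one Lipschitz constant that is valid in every $\ell_p$ norm. We ask whether a model that has to fit data can have the same property. Suppose that $n$ input--output pairs satisfy the pairwise inequalities that every map nonexpansive in all $\ell_p$ norms satisfies. We prove that these pairs can be interpolated by a single map whose Lipschitz constant is $O(\log n\,(\log\log n)^2)$ per bit of output precision, simultaneously for all $1\le p\le\infty$ and independently of the dimensions. The map is an explicit stack of masked attention layers. We also prove that a constant of order $\log n$ is necessary for every interpolant, already when the outputs have about $\log\log n$ bits. At this precision the optimal constant is therefore $(\log n)^{1+o(1)}$. For a single norm, the known bounds are $1$ in $\ell_2$ and $\ell_\infty$, and $O(\sqrt{\log n})$ in $\ell_1$. The lower bound comes from a trade-off: an interpolant whose $\ell_\infty$ constant is bounded can be forced to have an $\ell_1$ constant polynomial in $n$.
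\end{abstract}

\section{Introduction}

Robustness guarantees are stated in a norm, and the relevant norm depends on the perturbation. Sparse corruptions are measured in $\ell_1$, noise in $\ell_2$, and small changes to every feature in $\ell_\infty$. Training against one type of perturbation can reduce robustness to another~\citep{tramer2019}, which has motivated certificates that hold for all $p$ at once~\citep{croce2020}. Some components of a network already admit such a certificate. \citet{nair2025} showed that the softmax map $\sigma_\lambda$ with inverse temperature $\lambda$ is $\lambda/2$-Lipschitz in every $\ell_p$ norm, by bounding its Jacobian in $\ell_1$ and $\ell_\infty$ and interpolating.

A bound for one component does not tell us what a whole model can achieve. Formally, given pairs $(\vx_i,\vy_i)\in\R^d\times\R^m$ for $1\le i\le n$, we seek a map $F:\R^d\to\R^m$ and a small constant $L$ such that
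\begin{equation}\label{eq:goal}
F(\vx_i)=\vy_i\ \ \text{for all } i,\qquad
\|F(\vx)-F(\vx')\|_p\le L\,\|\vx-\vx'\|_p\ \ \text{for all }\vx,\vx'\in\R^d,\ p\in[1,\infty].
\end{equation}
The least such $L$ limits every norm-uniform Lipschitz certificate for a model that fits the data, whatever the architecture or the training method.

For one fixed norm, this is the classical Lipschitz extension problem. Nonexpansive data extend with constant $1$ in $\ell_2$~\citep{kirszbraun1934} and in $\ell_\infty$~\citep{mcshane1934}. In $\ell_1$ the constant is $O(\sqrt{\log n})$, by the cut sparsifier bound of \citet{naor2026} and the equivalence of \citet{mm2010}. For an arbitrary metric on the inputs and an arbitrary norm on the outputs, it is $O(\log n)$~\citep{jls1986}, and in fact $O(\log n/\log\log n)$~\citep{leenaor2005}. We refer to \citet{naorrabani2017} for a survey.

These results do not answer~(\ref{eq:goal}). Each construction is adapted to one input metric, and the data points near a query in $\ell_1$ may be unrelated to those near it in $\ell_\infty$. We are not aware of an earlier dimension-free upper bound for~(\ref{eq:goal}), or of a lower bound that separates it from the single-norm problem. Our contributions are as follows:
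\begin{itemize}
\item We identify the pairwise condition, which we call consistency, that the data must satisfy. Nonexpansiveness of the data in each $\ell_p$ norm is not enough, even for two points.
\item We prove a norm-uniform extension theorem. Consistent data with outputs in $\{0,\dots,Q\}^m$ satisfy~(\ref{eq:goal}) with $L=O(\log n\,(\log\log n)^2\log 2Q)$.
\item We prove that $L=\Omega(\log n)$ is necessary when $Q\ge\log_2 n$. This exceeds the upper bound for every single norm. We also prove two trade-offs between the $\ell_1$ and $\ell_\infty$ constants.
\end{itemize}

\section{Preliminaries}

This section introduces the quantities in our results and two elementary estimates. Absolute values, maxima and inequalities of vectors are taken coordinatewise.

\begin{definition}[Lipschitz constants]
For $F:\R^d\to\R^m$, let $\Lip_p(F)$ be the Lipschitz constant of $F$ when both spaces carry the $\ell_p$ norm. The norm-uniform constant is $\Lip(F)=\sup_{1\le p\le\infty}\Lip_p(F)$.
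\end{definition}

\begin{definition}[Excess]
For a vector $\vv$ and a threshold $\theta\ge0$, the excess of $\vv$ over $\theta$ is
\[
E_\theta(\vv)=\sum_a\big(|v_a|-\theta\big)_+ .
\]
\end{definition}
Thus $E_0(\vv)=\|\vv\|_1$, and $E_\theta(\vv)=0$ exactly when $\|\vv\|_\infty\le\theta$. The excess is nonincreasing in $\theta$ and satisfies
\begin{equation}\label{eq:subadd}
E_{\theta+\theta'}(\vv+\vv')\le E_\theta(\vv)+E_{\theta'}(\vv').
\end{equation}

\begin{definition}[Consistent data]
The pairs $(\vx_i,\vy_i)$ are consistent if
\[
E_\theta(\vy_i-\vy_j)\le E_\theta(\vx_i-\vx_j)\qquad\text{for all } i,j\text{ and all }\theta\ge0 .
\]
We write $\Lambda(n,Q)$ for the supremum of $\inf\{\Lip(F):F(\vx_i)=\vy_i\text{ for all }i\}$ over all consistent data sets of $n$ pairs, in all dimensions, with $\vy_i\in\{0,\dots,Q\}^m$. The inputs may be arbitrary real vectors.
\end{definition}
Consistency says that $|\vy_i-\vy_j|$ is weakly majorized by $|\vx_i-\vx_j|$. It is the inequality that underlies the complete contractions of \citet{benilan1991}.

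\begin{definition}[Clipping]
For $w\ge0$, let $\clip(p;c,w)$ be the point of $[c-w,c+w]$ closest to $p$. For vectors $\vp,\vc$ it is applied coordinatewise.
\end{definition}
Since $\clip(p;c,w)$ is the median of $p$, $c-w$ and $c+w$, we have for all real $y$
\begin{align}
|\clip(p;c,w)-\clip(p';c',w')|&\le\max\{|p-p'|,\ |c-c'|+|w-w'|\},\label{eq:clip1}\\
|\clip(p;c,w)-y|&\le\max\{|p-y|,\ |c-y|-w\}.\label{eq:clip2}
\end{align}

Our attention layers use masks. For a nonempty set $N$ of data points, the softmax of the scores equal to $0$ on $N$ and $-\infty$ elsewhere is the uniform distribution $U_N$, and their log-sum-exp is $\ln|N|$. The next lemma bounds the change of the softmax by the change of the log-sum-exp.

\begin{lemma}[Stability of masked softmax]\label{lem:mask}
Let $\varphi(N)=\ln|N|$ for $N\neq\emptyset$, and let $\varphi(\emptyset)\le-1$. For nonempty $N,N'$, the total variation distance satisfies
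\[
\TV(U_N,U_{N'})\le\varphi(N\cup N')-\varphi(N\cap N').
\]
\end{lemma}
Indeed, the left side is at most $1-|N\cap N'|/|N\cup N'|$. If the sets intersect, use $1-t\le-\ln t$. Otherwise the right side is at least $1$.

\begin{lemma}[Averaging a monotone function]\label{lem:avg}
If $h$ is nondecreasing on $[\alpha-\delta,\beta+\delta]$ and takes values in an interval of length $R$, then
\[
\int_\alpha^\beta\big(h(t+\delta)-h(t-\delta)\big)\,dt\le2\delta R .
\]
\end{lemma}
This holds because the integral equals $\int_{\beta-\delta}^{\beta+\delta}h-\int_{\alpha-\delta}^{\alpha+\delta}h$.

\section{Main Results}

We start with the nonlinear form of the interpolation inequality used by \citet{nair2025}. It is classical~\citep{orlicz1954,browder1969}, and we include the short proof in Appendix~\ref{app:interp}.

\begin{proposition}[Norm interpolation]\label{prop:interp}
Let $F:\R^d\to\R^m$ satisfy $\Lip_1(F)\le L_1$ and $\Lip_\infty(F)\le L_\infty$. Then:
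\begin{enumerate}
\item[(a)] $E_{L_\infty\theta}\big(F(\vx)-F(\vx')\big)\le L_1E_\theta(\vx-\vx')$ for all $\vx,\vx'$ and all $\theta\ge0$.
\item[(b)] $\Lip_p(F)\le L_1^{1/p}L_\infty^{1-1/p}$. In particular, $\Lip(F)=\max\{\Lip_1(F),\Lip_\infty(F)\}$.
\item[(c)] Consistent data satisfy $\|\vy_i-\vy_j\|_p\le\|\vx_i-\vx_j\|_p$ for all $p$.
\end{enumerate}
\end{proposition}

By (a), if~(\ref{eq:goal}) holds, then the pairs $(\vx_i,\vy_i/L)$ are consistent. Consistency is therefore necessary up to scaling. The following example shows that it cannot be replaced by the weaker inequalities in (c).

\begin{example}[Separate $\ell_p$ inequalities do not suffice]
Let $m\ge2$ and $d\ge1+m^{1+\log_2m}$. Take
\[
\vx_1=\bm0,\quad \vx_2=(2,\tfrac1m,\dots,\tfrac1m)\in\R^d,\qquad \vy_1=\bm0,\quad \vy_2=\vone\in\R^m .
\]
Then $\|\vy_2\|_p\le\|\vx_2\|_p$ for all $p$: the first input coordinate suffices when $p\ge\log_2m$, and the others suffice when $p\le\log_2m$. Let $F$ satisfy~(\ref{eq:goal}), and put $\vz=(2,0,\dots,0)$. Comparing $\vz$ with $\vx_1$ in $\ell_1$ gives $\|F(\vz)\|_1\le2L$. Comparing it with $\vx_2$ in $\ell_\infty$ gives $F(\vz)\ge(1-L/m)\vone$. Hence $L\ge m/3$, although $n=2$.
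\end{example}

For consistent data, the dimensions play no role. To state this, let $n\ge3$, let $J$ be the least positive integer with $2^J\ge18(J+1)\ln n$, and put $D=2^J$. By minimality,
\[
J=O(\log\log n),\qquad D<36J\ln n=O(\log n\log\log n).
\]
The main tool is an attention block that halves the fitting error. It does not amplify the Lipschitz constant of the estimate that it receives.

\begin{proposition}[One attention block]\label{prop:block}
For consistent data and any $W>0$, there is a map $T_W:\R^d\times\R^m\to\R^m$ such that, for all $\vx,\vx',\vu,\vu'$,
\begin{enumerate}
\item[(a)] $|T_W(\vx,\vu)-T_W(\vx,\vu')|\le|\vu-\vu'|$ coordinatewise;
\item[(b)] $\|T_W(\vx,\vu)-T_W(\vx',\vu)\|_\infty\le84D\,\|\vx-\vx'\|_\infty$;
\item[(c)] $\|T_W(\vx,\vu)-T_W(\vx',\vu)\|_1\le896(J+1)D\,\|\vx-\vx'\|_1$;
\item[(d)] if $\|\vu-\vy_i\|_\infty\le W$, then $\|T_W(\vx_i,\vu)-\vy_i\|_\infty\le W/2$.
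\end{enumerate}
\end{proposition}

The difficulty is that two nearby outputs may differ slightly in arbitrarily many coordinates. Averaging them with query-dependent weights then has no dimension-free $\ell_1$ constant. The block instead passes through attention masks of decreasing radius. It changes a coordinate only when that coordinate leaves a tolerance band around the attention output. The band widens in proportion to the decrease of the log-sum-exp. This absorbs all the small differences, so only a few coordinates move at each radius. The construction is given in Appendix~\ref{app:block}. Stacking blocks yields our main result.

\begin{theorem}[Norm-uniform extension]\label{thm:main}
Let $(\vx_i,\vy_i)$, $1\le i\le n$, be consistent data with $n\ge3$.
\begin{enumerate}
\item[(a)] For every integer $H\ge1$ there is a map $F:\R^d\to\R^m$ with
\[
\max_i\|F(\vx_i)-\vy_i\|_\infty\le2^{-H-1}\max_{i,j}\|\vy_i-\vy_j\|_\infty,
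\]
\[
\Lip_\infty(F)\le84HD,\qquad\Lip_1(F)\le896H(J+1)D .
\]
\item[(b)] If $\vy_i\in\{0,\dots,Q\}^m$ with $Q\ge1$, there is a map $F$ with $F(\vx_i)=\vy_i$ for all $i$ and
\[
\Lip_p(F)\le C\,\log n\,(\log\log n)^{1+1/p}\,\log(2Q)\qquad\text{for all }1\le p\le\infty,
\]
where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. One may ask whether the factor $\log n$ is an artifact of attention. The next proposition shows that no interpolant avoids it.

\begin{proposition}[Tightness and trade-offs]\label{prop:lower}
Let $n\ge4$ and $k\ge1$ be integers. In each case below, there is a consistent data set of $n$ pairs with outputs in $\{0,\dots,k\}^m$ such that every interpolant $F$ with $\Lip_\infty(F)\le k/8$ satisfies the stated bound.
\begin{enumerate}
\item[(a)] If $k\le\log_2(n/2)$, then $\displaystyle\Lip_1(F)\ge\frac{k}{128}\Big(\frac n2\Big)^{1/k}$.
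\item[(b)] If $2k\le n-1$, then $\displaystyle\Lip_1(F)\ge\frac1{16}\Big\lfloor\frac{\ln(n-1)}{\ln(2k)}\Big\rfloor$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:lower}. Taking $k=\lfloor\log_2(n/2)\rfloor$ in (a) shows that every interpolant has $\Lip_\infty(F)>k/8$ or $\Lip_1(F)\ge k/64$. Together with Theorem~\ref{thm:main}(b), this gives the following.

\begin{theorem}[The cost of norm-uniformity]\label{thm:cost}
For $n\ge4$ and $Q\ge\log_2n$,
\[
\tfrac1{64}\big\lfloor\log_2(n/2)\big\rfloor\;\le\;\Lambda(n,Q)\;\le\;C\,\log n\,(\log\log n)^2\log(2Q).
\]
In particular, $\Lambda(n,Q)=(\log n)^{1+o(1)}$ whenever $\log_2 n\le Q\le\exp\big((\log n)^{o(1)}\big)$.
\end{theorem}

\begin{remark}
Several ingredients of Proposition~\ref{prop:block} have precedents. Extension by normalized weights on nearby points goes back to \citet{jls1986}. Random radii, and averages over balls whose variation is controlled by a logarithmic volume ratio, appear in \citet{leenaor2005} and \citet{brudnyi2007}. Summing such ratios over scales is the device of \citet{frt2004}. Repeated projection onto a moving interval is the play operator of hysteresis theory~\citep{krasnoselskii1989}. These works do not treat two input norms at once. The steps specific to our problem are the masks with two parameters (threshold and radius), the tolerance tied to the log-sum-exp, and the nested clipping that keeps the $\ell_\infty$ constant nearly linear in $\log n$.
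\end{remark}

\section{Implications of the Norm-Uniform Bounds}

We now give three consequences for models that are certified through Lipschitz constants.

\subsection{Single-norm guarantees cannot be merged}

By Proposition~\ref{prop:interp}(c) and the results cited in the introduction, every consistent data set has three good interpolants. One is nonexpansive in $\ell_\infty$, one is nonexpansive in $\ell_2$, and one is $O(\sqrt{\log n})$-Lipschitz in $\ell_1$. In general, no single map has all three properties, even approximately.

\begin{corollary}
Fix $A\ge1$ and let $n$ be large in terms of $A$. Each statement below holds for some consistent data set of $n$ pairs with $Q\le(\log n)^{A+1}$, and with a constant $c_A>0$.
\begin{enumerate}
\item[(a)] Every interpolant with $\Lip_\infty(F)\le A$ has $\Lip_1(F)\ge c_An^{1/\lceil8A\rceil}$.
\item[(b)] Every interpolant with $\Lip_1(F)\le(\ln n)^A$ has $\Lip_\infty(F)\ge c_A\log n/\log\log n$.
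\item[(c)] Every interpolant with $\Lip_\infty(F)\le(\ln n)^A$ has $\Lip_1(F)\ge c_A\log n/\log\log n$.
\end{enumerate}
\end{corollary}
For (a), apply Proposition~\ref{prop:lower}(a) with $k=\lceil8A\rceil$. For (b), apply it with $k=\lfloor\ln(n/2)/((A+1)\ln\ln n)\rfloor$, so that $(n/2)^{1/k}\ge(\ln n)^{A+1}$. For (c), apply Proposition~\ref{prop:lower}(b) with $k=\lceil8(\ln n)^A\rceil$.

Thus, at this precision, each of the two constants in Theorem~\ref{thm:main} is optimal up to powers of $\log\log n$. This remains true if the other constant is allowed to be any fixed power of $\log n$.

\subsection{A limit on layerwise certificates}

A norm-uniform certificate for a network is usually a product over layers. A linear layer with matrix $\bm A$ contributes $\max\{\|\bm A\|_1,\|\bm A\|_\infty\}$, a ReLU contributes $1$, and a softmax $\sigma_\lambda$ contributes $\lambda/2$~\citep{nair2025}. This product is at least $\Lip(F)$, so Proposition~\ref{prop:lower}(a) gives the following.

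\begin{corollary}
For every $n\ge4$ there is a consistent data set of $n$ pairs such that every network fitting it, of any width and depth, has a certified product of at least $\lfloor\log_2(n/2)\rfloor/64$.
\end{corollary}
In particular, networks that are nonexpansive in all $\ell_p$ norms cannot fit all the data that pass the corresponding pairwise test. Sharper constants for individual layers do not change this.

\subsection{Softmax classifiers with real logits}

For real outputs, the precision enters only through the required accuracy.

\begin{corollary}
Let $(\vx_i,\vy_i)$ be consistent, with logits satisfying $\|\vy_i-\vy_j\|_\infty\le R$, and let $0<\varepsilon\le R/2$. There is a map $G$ from $\R^d$ to the probability simplex such that
\[
e^{-2\lambda\varepsilon}\sigma_\lambda(\vy_i)\le G(\vx_i)\le e^{2\lambda\varepsilon}\sigma_\lambda(\vy_i)\quad\text{for all }i,\qquad
\Lip(G)=O\big(\lambda\log n\,(\log\log n)^2\log(R/\varepsilon)\big).
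\]
\end{corollary}
To see this, take $G=\sigma_\lambda\circ F$, where $F$ is given by Theorem~\ref{thm:main}(a) with $H=\lceil\log_2(R/\varepsilon)\rceil$, and use the bound $\Lip(\sigma_\lambda)\le\lambda/2$ of \citet{nair2025}.

\section*{Conclusion}

We determined, up to lower-order factors, the cost of fitting $n$ points of moderate output precision by a map that is Lipschitz in all $\ell_p$ norms at once. The cost is $(\log n)^{1+o(1)}$. It does not depend on the dimensions, and it is achieved by masked attention with clipping. The lower bound $\Omega(\log n)$ exceeds the cost of extension in any single norm. Two gaps remain. We do not know whether the powers of $\log\log n$ in Theorem~\ref{thm:cost} are needed. We also do not know whether the factor $\log(2Q)$ can be removed, so the sharp rate for exact interpolation of arbitrary real outputs is open.

\appendix
\section{Appendix}

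\subsection{Proof of Proposition~\ref{prop:interp}}\label{app:interp}

\textbf{(a)} Let $\vz=\clip(\vx;\vx',\theta)$. Then $\|\vx-\vz\|_1=E_\theta(\vx-\vx')$ and $\|\vz-\vx'\|_\infty\le\theta$. Hence $E_{L_\infty\theta}(F(\vz)-F(\vx'))=0$. By~(\ref{eq:subadd}),
\[
E_{L_\infty\theta}\big(F(\vx)-F(\vx')\big)\le\|F(\vx)-F(\vz)\|_1\le L_1E_\theta(\vx-\vx').
\]

\textbf{(b), (c)} For $1<p<\infty$, integrating each coordinate gives
\[
\|\vv\|_p^p=p(p-1)\int_0^\infty\theta^{p-2}E_\theta(\vv)\,d\theta .
\]
Substituting $\theta\mapsto L_\infty\theta$ and using (a), we get
$\|F(\vx)-F(\vx')\|_p^p\le L_\infty^{p-1}L_1\|\vx-\vx'\|_p^p$, which is (b). The same identity gives (c) for $1<p<\infty$. For $p=1$ use $\theta=0$, and for $p=\infty$ use $\theta=\|\vx_i-\vx_j\|_\infty$.

\subsection{Proof of Proposition~\ref{prop:block}}\label{app:block}

Let $\mathcal B$ be the smallest axis-parallel box containing the inputs. Coordinatewise projection onto $\mathcal B$ fixes the inputs and is nonexpansive in every $\ell_p$ norm. It therefore suffices to define $T_W$ for $\vx\in\mathcal B$. Put
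\[
K=\ln n\ge1,\qquad s=W/D,\qquad\hat\vy_i=\clip(\vy_i;\vu,W).
\]
Since $|\hat\vy_i-\hat\vy_j|\le|\vy_i-\vy_j|$, the pairs $(\vx_i,\hat\vy_i)$ are consistent.

\textbf{Step 1: Masks and their potential.}
For $\theta\ge0$ and $\rho\ge0$, let
\[
N(\vx,\theta,\rho)=\{i:E_\theta(\vx-\vx_i)\le\rho\}.
\]
This set increases with $\theta$ and with $\rho$. For $r\in[1,2]$, the \emph{chain} $\mathcal N(\vx,r,\rho)$ consists of the masks
\[
N_b=N(\vx,2^bsr,\rho),\qquad b=0,\dots,J .
\]
Thus $N_0\subseteq N_1\subseteq\dots\subseteq N_J$. Let $\varphi_b(N)=\ln|N|$ for $N\neq\emptyset$. Let $\varphi_0(\emptyset)=-D$, and let $\varphi_b(\emptyset)=-1$ for $b\ge1$. Define
\[
\Psi(\mathcal N)=\sum_{b=0}^J\varphi_b(N_b)\le(J+1)K .
\]
The values of $\varphi_b$ lie in an interval of length $R_b$, where $R_0=K+D$ and $R_b=K+1$ for $b\ge1$. By the choice of $D$,
\begin{equation}\label{eq:range}
\sum_bR_b\le D+2(J+1)K\le2D .
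\end{equation}
For two chains $\mathcal N,\mathcal N'$, write
\[
\Delta_b=\varphi_b(N_b\cup N_b')-\varphi_b(N_b\cap N_b'),\qquad\Delta=\sum_b\Delta_b .
\]
Then $|\Psi(\mathcal N)-\Psi(\mathcal N')|\le\Delta$, with equality if $N_b\subseteq N_b'$ for all $b$.

\textbf{Step 2: The attention output of a chain.}
If $N_0=\emptyset$, put $\vc(\mathcal N)=\vu$. Otherwise draw independent indices $i_b\sim U_{N_b}$, and set
\[
\vp_J=\hat\vy_{i_J},\qquad
\vp_b=\clip\big(\hat\vy_{i_b};\,\vp_{b+1},\,2^{b+3}s\big)\quad(b=J-1,\dots,0),\qquad
\vc(\mathcal N)=\E\,\vp_0 .
\]
Each coordinate of $\vp_b$ lies between those of $\hat\vy_{i_b}$ and $\vp_{b+1}$. Hence $\|\vc(\mathcal N)-\vu\|_\infty\le W$.

\begin{lemma}\label{lem:center}
For the chain $\mathcal N(\vx,r,\rho)$ with $N_0\ne\emptyset$, every outcome satisfies $\|\vp_0-\hat\vy_{i_0}\|_1\le2J\rho$.
\end{lemma}
\begin{proof}
We have $2^bsr+sr\le2^{b+2}s$. Consistency and~(\ref{eq:subadd}) then give $E_{2^{b+2}s}(\hat\vy_{i_b}-\hat\vy_{i_0})\le2\rho$. Therefore the vector
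\[
\ve=\max_{1\le b\le J}\big(|\hat\vy_{i_b}-\hat\vy_{i_0}|-2^{b+2}s\vone\big)_+
\]
has $\|\ve\|_1\le2J\rho$. We claim that $|\vp_b-\hat\vy_{i_0}|\le2^{b+2}s\vone+\ve$ for $1\le b\le J$. This holds for $b=J$. If it holds for $b+1$, then~(\ref{eq:clip2}) gives
\[
|\vp_b-\hat\vy_{i_0}|\le\max\{|\hat\vy_{i_b}-\hat\vy_{i_0}|,\ \ve\}.
\]
This proves the claim for $b\ge1$. For $b=0$, the same inequality gives $|\vp_0-\hat\vy_{i_0}|\le\ve$.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $\mathcal N=\mathcal N(\vx,r,\rho)$ and $\mathcal N'=\mathcal N(\vx',r,\rho')$.
\begin{enumerate}
\item[(i)] $\|\vc(\mathcal N)-\vc(\mathcal N')\|_\infty\le16s\sum_b2^b\Delta_b$.
\item[(ii)] If $\|\vx-\vx'\|_1\le\rho+\rho'$, then there is a vector $\ve\ge\bm0$ with
\[
|\vc(\mathcal N)-\vc(\mathcal N')|\le4s\Delta\,\vone+\ve,\qquad\|\ve\|_1\le2(J+1)(\rho+\rho')\Delta .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
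If $N_0$ and $N_0'$ are both empty, the two outputs coincide. If exactly one is empty, then $\Delta_0\ge D$. In that case the outputs differ by at most $W=Ds\le s\Delta_0$ in each coordinate, and both claims hold with $\ve=\bm0$. Now assume that both masks are nonempty. Lemma~\ref{lem:mask} gives $\TV(U_{N_b},U_{N_b'})\le\Delta_b$ for all $b$.

(i) For $b<J$, changing only $i_b$ changes each coordinate of $\vp_b$ by at most $2^{b+4}s$, because $\vp_b$ stays within $2^{b+3}s$ of $\vp_{b+1}$. For $b=J$, the change is at most $2W=2^{J+1}s$. By~(\ref{eq:clip1}), the later clippings do not increase this change. Replacing the $J+1$ distributions one at a time proves (i).

(ii) Couple the indices optimally, independently for each $b$. All pairs agree except with probability at most $\Delta$, and when they agree, $\vp_0=\vp_0'$. In every outcome, consistency and~(\ref{eq:subadd}) give
\[
E_{4s}(\hat\vy_{i_0}-\hat\vy_{i_0'})\le\rho+\|\vx-\vx'\|_1+\rho'\le2(\rho+\rho').
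\]
Combining this with Lemma~\ref{lem:center} for both chains, we obtain $E_{4s}(\vp_0-\vp_0')\le2(J+1)(\rho+\rho')$. Take $\ve=\E\,(|\vp_0-\vp_0'|-4s\vone)_+$.
\end{proof}

\textbf{Step 3: The block.}
Let $r,t$ be independent and uniform on $[1,2]$. For $j\ge0$, let $\rho_j=2^js$, and define
\[
\vc_j(\vx)=\E_{r,t}\,\vc\big(\mathcal N(\vx,r,t\rho_j)\big),\qquad
\tau_j(\vx)=5s\Big((J+1)K-\E_{r,t}\,\Psi\big(\mathcal N(\vx,r,t\rho_j)\big)\Big)\ge0 .
\]
Choose $j^*\ge1$ so that $\rho_{j^*}$ is at least the $\ell_1$ diameter of $\mathcal B$. At level $j^*$ every mask contains all the data. Hence $\vc_{j^*}$ does not depend on $\vx$, and $\tau_{j^*}=0$. Set
\[
\vv_{j^*}=\vc_{j^*},\qquad
\vv_j=\clip(\vv_{j+1};\vc_j,\tau_j)\quad(j=j^*-1,\dots,0),\qquad
T_W(\vx,\vu)=\vv_0 .
\]
In particular, $\|\vv_j-\vc_j\|_\infty\le\tau_j$ for every $j$.

\textbf{Proof of (a).}
The masks and the tolerances $\tau_j$ do not depend on $\vu$. Each coordinate of $T_W$ is obtained from the same coordinate of $\vu$ by clippings and averages. By~(\ref{eq:clip1}), these operations preserve the property of being $1$-Lipschitz in that coordinate.

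\textbf{Proof of (d).}
Let $\vx=\vx_i$ and $\|\vu-\vy_i\|_\infty\le W$, so that $\hat\vy_i=\vy_i$. Every mask contains $i$. Hence $\Psi\ge0$ and $\tau_0\le5(J+1)Ks$. At level $0$, the radius and the threshold of $N_0$ are both at most $2s$. Consistency therefore gives $\|\hat\vy_{i_0}-\vy_i\|_\infty\le4s$, and Lemma~\ref{lem:center} gives $\|\vp_0-\hat\vy_{i_0}\|_\infty\le4Js$. Thus
\[
\|\vv_0-\vy_i\|_\infty\le5(J+1)Ks+4(J+1)s\le9(J+1)Ks\le Ds/2=W/2 .
\]

Since $\mathcal B$ is convex, it suffices to prove (b) and (c) for points at distance $\delta\le s$ in the relevant norm.

\textbf{Proof of (b).}
Let $\|\vx-\vx'\|_\infty=\delta\le s$. For $\theta\ge s$, inequality~(\ref{eq:subadd}) shows that both $N(\vx,\theta,\rho)$ and $N(\vx',\theta,\rho)$ lie between $N(\vx,\theta-\delta,\rho)$ and $N(\vx,\theta+\delta,\rho)$. Compare the chains of $\vx$ and $\vx'$ with the same $r$ and $\rho$. The threshold $2^bsr$ is uniform on an interval of length $2^bs$. Applying Lemma~\ref{lem:avg} to $\theta\mapsto\varphi_b(N(\vx,\theta,\rho))$ gives
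\[
\E_r\,\Delta_b\le\frac{2\delta R_b}{2^bs}.
\]
By Lemma~\ref{lem:compare}(i) and~(\ref{eq:range}), for every $j$,
\[
\|\vc_j(\vx)-\vc_j(\vx')\|_\infty\le32\delta\sum_bR_b\le64D\delta,\qquad
|\tau_j(\vx)-\tau_j(\vx')|\le10\delta\sum_bR_b\le20D\delta .
\]
The right side of~(\ref{eq:clip1}) is a maximum, so these errors do not accumulate over $j$. Downward induction gives $\|\vv_j(\vx)-\vv_j(\vx')\|_\infty\le84D\delta$ for every $j$.

\textbf{Proof of (c).}
For $j<j^*$, let $A_j(\vx)$ be the set of coordinates in which $\vv_j(\vx)\neq\vv_{j+1}(\vx)$. We first show that
\begin{equation}\label{eq:active}
|A_j(\vx)|\le12(J+1)\,\rho_j/s .
\end{equation}
Compare the chains $\mathcal N(\vx,r,t\rho_j)$ and $\mathcal N(\vx,r,2t\rho_j)$, and let $\eta=\E_{r,t}\Delta$. These chains are nested, so $\tau_j-\tau_{j+1}=5s\eta$. The sum of their radii is at most $6\rho_j$. Averaging Lemma~\ref{lem:compare}(ii) gives
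\[
|\vc_j-\vc_{j+1}|\le4s\eta\,\vone+\ve,\qquad\|\ve\|_1\le12(J+1)\rho_j\eta .
\]
It follows that
\[
|\vv_{j+1}-\vc_j|\le(\tau_{j+1}+4s\eta)\vone+\ve=(\tau_j-s\eta)\vone+\ve .
\]
A coordinate $a$ can therefore belong to $A_j(\vx)$ only if $e_a>s\eta$. If $\eta=0$, then $\ve=\bm0$ and there is no such coordinate. If $\eta>0$, there are at most $\|\ve\|_1/(s\eta)$ of them. This proves~(\ref{eq:active}).

Now let $\|\vx-\vx'\|_1=\delta\le s$. Compare $\mathcal N(\vx,r,t\rho_j)$ with $\mathcal N(\vx',r,t\rho_j)$, and put $\bar\Delta_j=\E_{r,t}\Delta$. The sum of the radii lies in $[2s,4\rho_j]$, so Lemma~\ref{lem:compare}(ii) gives
\[
|\vc_j(\vx)-\vc_j(\vx')|\le4s\bar\Delta_j\vone+\ve_j,\qquad\|\ve_j\|_1\le8(J+1)\rho_j\bar\Delta_j .
\]
We also have $|\tau_j(\vx)-\tau_j(\vx')|\le5s\bar\Delta_j$. Outside $A_j(\vx)\cup A_j(\vx')$, step $j$ changes neither vector. On this set we apply~(\ref{eq:clip1}). Using~(\ref{eq:active}), we obtain
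\begin{align*}
\|\vv_j(\vx)-\vv_j(\vx')\|_1-\|\vv_{j+1}(\vx)-\vv_{j+1}(\vx')\|_1
&\le\frac{24(J+1)\rho_j}{s}\cdot9s\bar\Delta_j+\|\ve_j\|_1\\
&\le224(J+1)\rho_j\bar\Delta_j .
\end{align*}

It remains to sum over $j$. Since $|E_\theta(\vx-\vx_i)-E_\theta(\vx'-\vx_i)|\le\delta$, the masks of $\vx$ and $\vx'$ at radius $\rho$ lie between the masks of $\vx$ at radii $\rho-\delta$ and $\rho+\delta$. Let $h_r(\rho)=\Psi(\mathcal N(\vx,r,\rho))$, which is nondecreasing in $\rho$. The intervals $[\rho_j,2\rho_j]$ tile $[s,\rho_{j^*}]$. By Lemma~\ref{lem:avg} and~(\ref{eq:range}),
\[
\sum_{j<j^*}\rho_j\bar\Delta_j\le\E_r\int_s^{\rho_{j^*}}\big(h_r(\rho+\delta)-h_r(\rho-\delta)\big)\,d\rho\le4D\delta .
\]
Since $\vv_{j^*}$ does not depend on $\vx$, we conclude that $\|\vv_0(\vx)-\vv_0(\vx')\|_1\le896(J+1)D\delta$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{(a)} Let $W_0=\frac12\max_{i,j}\|\vy_i-\vy_j\|_\infty$. Let $F_0$ be the constant map equal to the center of the smallest axis-parallel box containing the outputs. Then $\|F_0(\vx_i)-\vy_i\|_\infty\le W_0$ for all $i$. If $W_0=0$ we are done. Otherwise define
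\[
F_{h+1}(\vx)=T_{2^{-h}W_0}\big(\vx,F_h(\vx)\big),\qquad h=0,\dots,H-1 .
\]
Proposition~\ref{prop:block}(d) and induction give $\|F_h(\vx_i)-\vy_i\|_\infty\le2^{-h}W_0$. Parts (a)--(c) of that proposition give
\[
\Lip_\infty(F_{h+1})\le\Lip_\infty(F_h)+84D,\qquad
\Lip_1(F_{h+1})\le\Lip_1(F_h)+896(J+1)D .
\]
Take $F=F_H$.

\textbf{(b)} Apply (a) with $H=\lceil\log_2(2Q)\rceil$. The error at each data point is then at most $1/4$ in every coordinate. Let $\gamma:\R\to\R$ equal $q$ on $[q-\frac14,q+\frac14]$ for every integer $q$, and let it be affine between these intervals. The function $\gamma$ is $2$-Lipschitz. Applying it to every coordinate of $F_H$ gives an exact interpolant and at most doubles both constants. The bound for general $p$ follows from Proposition~\ref{prop:interp}(b).

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Both data sets place the inputs along a line. Each input is then displaced by a vector that is small in $\ell_\infty$ and large in $\ell_1$.

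\begin{lemma}\label{lem:line}
Let $\vy_0,\dots,\vy_{n-1}\in\mathbb Z^m$ with $m\le n$, and suppose that $E_1(\vy_t-\vy_{t'})\le\alpha|t-t'|$ for all $t,t'$. There are inputs $\vx_t\in\R^{1+n^2}$ such that the pairs $(\vx_t,\vy_t)$ are consistent and the following holds. For every interpolant $F$, there are vectors $\bm f_0,\dots,\bm f_{n-1}$ with
\[
\|\bm f_t-\vy_t\|_\infty\le2\Lip_\infty(F),\qquad
\sum_{t=0}^{n-2}\|\bm f_{t+1}-\bm f_t\|_1\le2\alpha(n-1)\Lip_1(F).
\]
\end{lemma}
\begin{proof}
Split the last $n^2$ coordinates into $n$ blocks of size $n$. Let $\vx_t$ have first coordinate $2\alpha t$, value $2$ on block $t$, and value $0$ elsewhere. For $\ell=|t-t'|\ge1$,
\[
E_\theta(\vx_t-\vx_{t'})=(2\alpha\ell-\theta)_++2n(2-\theta)_+ .
\]
Write $\vv=\vy_t-\vy_{t'}$. If $\theta\le1$, then
\[
E_\theta(\vv)\le E_1(\vv)+m\le\alpha\ell+n\le E_\theta(\vx_t-\vx_{t'}).
\]
Suppose that $\theta>1$ and $E_\theta(\vv)>0$. Then some coordinate of $|\vv|$ exceeds $\theta$, and $E_1(\vv)\ge1$ because $\vv$ is integral. Hence
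\[
E_\theta(\vv)\le E_1(\vv)-(\theta-1)\le2E_1(\vv)-\theta\le2\alpha\ell-\theta .
\]
The data are therefore consistent. Now put $\vz_t=(2\alpha t,0,\dots,0)$ and $\bm f_t=F(\vz_t)$. The two bounds follow from $\|\vz_t-\vx_t\|_\infty=2$ and $\|\vz_{t+1}-\vz_t\|_1=2\alpha$.
\end{proof}

Suppose that $\Lip_\infty(F)\le k/8$, so that $\|\bm f_t-\vy_t\|_\infty\le k/4$. Whenever a coordinate of $\vy_t$ passes between $0$ and $k$, the same coordinate of $\bm f_t$ must then change by at least $k/2$.

\textbf{Proof of (a).}
Let $R=\lfloor(n/2)^{1/k}\rfloor\ge2$. Use $m=n$ output coordinates, indexed by $a\in\{0,\dots,n-1\}$, and set
\[
y_{t,a}=\#\{i\in\{1,\dots,k\}:|t-a|<R^i\}.
\]
Fix $t,t'$ with $\ell=|t-t'|$, and fix an integer $q\ge1$. Suppose that $|y_{t,a}-y_{t',a}|\ge q+1$, and let $d_1\le d_2$ be the distances from $a$ to $t$ and $t'$. Then there is $i\ge1$ with
\[
d_1<R^i\qquad\text{and}\qquad R^{i+q}\le d_2\le d_1+\ell .
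\]
This gives $R^i<\ell/(R^q-1)\le2\ell/R^q$. So $a$ is at distance less than $R^{i^*}$ from $t$ or from $t'$, where $R^{i^*}$ is the largest power of $R$ below $2\ell/R^q$. There are at most $4R^{i^*}\le8\ell/R^q$ such indices $a$. Summing over $q$, we get
\[
E_1(\vy_t-\vy_{t'})=\sum_{q\ge1}\#\{a:|y_{t,a}-y_{t',a}|\ge q+1\}\le\frac{8\ell}{R-1}\le\frac{16}{R}\,\ell .
\]
Thus Lemma~\ref{lem:line} applies with $\alpha=16/R$.

For every $a$ we have $y_{a,a}=k$. Since $n\ge2R^k$, there is also a $t$ with $|t-a|\ge R^k$, and for this $t$ we have $y_{t,a}=0$. Each of the $n$ coordinates of $\bm f_t$ therefore has total variation at least $k/2$. Hence
\[
\frac{nk}{2}\le\frac{32}{R}(n-1)\Lip_1(F),
\qquad\text{and so}\qquad
\Lip_1(F)\ge\frac{kR}{64}\ge\frac{k}{128}\Big(\frac n2\Big)^{1/k}.
\]

\textbf{Proof of (b).}
Let $R=2k$ and $S=\lfloor\ln(n-1)/\ln R\rfloor\ge1$. For each $j=0,\dots,S-1$, use $R^j$ identical output coordinates with value
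\[
\operatorname{dist}\big(\lfloor t/R^j\rfloor,\ 2k\mathbb Z\big)\in\{0,\dots,k\}.
\]
The output dimension is $m=\sum_{j<S}R^j\le R^S\le n$.

Let $\ell=|t-t'|$. A coordinate of group $j$ differs between $t$ and $t'$ by at most $\min\{k,\lceil\ell/R^j\rceil\}$. Group $j$ thus contributes nothing to $E_1(\vy_t-\vy_{t'})$ if $R^j\ge\ell$, and at most $\min\{kR^j,\ell\}$ otherwise. If $j_0$ is the largest index below $S$ with $R^{j_0}<\ell$, then
\[
E_1(\vy_t-\vy_{t'})\le\ell+k\sum_{j<j_0}R^j\le\ell+\frac{kR^{j_0}}{R-1}\le2\ell .
\]
If there is no such index, the excess is zero. Thus Lemma~\ref{lem:line} applies with $\alpha=2$.

A coordinate of group $j$ alternates between $0$ and $k$ at the multiples of $kR^j$. Since $kR^j\le n-1$, it passes between these values at least $(n-1)/(2kR^j)$ times. Group $j$ therefore contributes at least
\[
R^j\cdot\frac{n-1}{2kR^j}\cdot\frac k2=\frac{n-1}{4}
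\]
to $\sum_t\|\bm f_{t+1}-\bm f_t\|_1$. Summing over the $S$ groups gives $S(n-1)/4\le4(n-1)\Lip_1(F)$, that is, $\Lip_1(F)\ge S/16$.

\end{document}
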